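# A Short Proof of Asymptotic Normality and Efficiency of the Online One-Step Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that independent and identically distributed observations arrive in batches, and that we wish to estimate a pathwise differentiable parameter without returning to old batches. The main theorem of van der Laan and Lendle (2014) states that their online one-step estimator is asymptotically normal and efficient, and that its variance can be estimated consistently. Their proof quotes a martingale central limit theorem and a companion theorem on covariance estimation.

We give a self-contained proof from one telescoping sum and the orthogonality of martingale differences. It uses no martingale limit theorem, stopping time, truncation or auxiliary random variable, and it needs only bounded fourth moments in place of a uniform bound.

The printed theorem requires three corrections, which we justify with an example. In particular, its claims about efficiency and variance estimation depend on a consistency condition that is missing from its assumptions. We prove each of these two claims under a condition that is necessary as well as sufficient.

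## 1 Introduction

The online one-step estimator evaluates an estimated efficient influence curve on each new batch, with nuisance parameters fitted on the earlier batches. Its error is therefore a martingale average plus a second order remainder. This expansion is immediate. The work in Theorem 1 of van der Laan and Lendle (2014) lies in the limit theory for the martingale, which they take from Sen and Singer (1993).

The obstacle in that theory is that the total conditional variance is random, so it can overshoot or undershoot its mean $s$. We handle both cases at once by tracking the unused variance $(s-V_k)^+$, where $V_k$ is the conditional variance accumulated over $k$ steps. With this choice, the telescoping proof for independent summands applies directly to the martingale, at the cost of one explicit extra term.

### 1.1 Organization of article

The next subsection compares our argument with earlier ones. Section 2 sets up the estimation problem, and Section 3 states and proves the theorem. Section 4 gives the example behind the corrections, and Section 5 contains a discussion. The Appendix shows that our condition for efficiency is necessary.

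### 1.2 Some review of literature on martingale central limit theorems

Luedtke and van der Laan (2016) study a variance-weighted version of the estimator, and they also quote a martingale central limit theorem. Any comparison of proofs must therefore include a proof of that theorem. There are two elementary approaches.

The first, due to Lévy (1935) and Dvoretzky (1972), adapts the telescoping method of Lindeberg (1922). It applies directly when the total conditional variance is constant. The general case is reduced to this one by stopping the martingale and appending new increments; see Mourrat (2013, Section 2) and Röllin (2018). Belloni and Oliveira (2018, Theorem 2.1) also start from the constant case, and obtain a bound of the same general shape as our Lemma 1.

The second, due to Brown (1971) and McLeish (1974), offsets the decay of the characteristic function with a growing factor, such as $e^{V_k/2}$ or $\prod_{j\le k}(1+iX_j)$. This factor must be controlled, by stopping or by a pointwise bound. The shortest written version we know is Proposition 1 of Brasoveanu (2026), for bounded increments on a finite probability space. It combines McLeish's product identity, a comparison of two products, and a bound on the modulus of the product. A further step is needed to pass from sums of squares to conditional variances.

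Our telescoping sum is that of the first approach, and the positive part does the job of Dvoretzky's stopping time. This device is our contribution, and we have not seen it elsewhere. It removes the reduction step of the first approach without introducing the growing factor of the second. For bounded increments the second approach also fits in a few lines, so the gain over it is not in length: it is that the growing factor, and the hypothesis needed to control it, both disappear. Our uses of orthogonality are standard. For a related efficiency statement, see Corollary 3 of Luedtke and van der Laan (2016).

## 2 Formulation of the online estimation problem

Let $O_1,O_2,\ldots$ be i.i.d. with distribution $P_0$ in a model $\mathcal M$, and write $Pf=\int f\,dP$. The target parameter $\Psi:\mathcal M\to\mathbb R^d$ depends on $P$ through $Q=Q(P)$. Its efficient influence curve $D^*(Q,G)$ also involves a nuisance parameter $G=G(P)$. The true values are $Q_0$, $G_0$ and $\psi_0=\Psi(Q_0)$. Under $P_0$, the function $D^*(Q_0,G_0)$ has mean zero and finite variance. The remainder $R$ is defined by

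$$P_0D^*(Q,G)=\psi_0-\Psi(Q)+R(Q,G,Q_0,G_0). \tag{1}$$

Fix a batch size $m$. The $k$-th batch is $\mathbf O_k=(O_{(k-1)m+1},\ldots,O_{km})$, and we put

$$D_k^*(Q,G)=\frac1m\sum_{j=(k-1)m+1}^{km}D^*(Q,G)(O_j).$$

An initial estimate $(\hat Q_0,\hat G_0)$ is given, independent of the batches. Let $\mathcal F_k$ be generated by this estimate and $\mathbf O_1,\ldots,\mathbf O_k$, and write $E_k=E(\cdot\mid\mathcal F_k)$. We allow any $\mathcal F_k$-measurable estimators $(\hat Q_k,\hat G_k)$, and so in particular any online ones. Set

$$D_k=D_k^*(\hat Q_{k-1},\hat G_{k-1}),\qquad D_k^0=D_k^*(Q_0,G_0).$$

An estimator $\psi_K$ based on $K$ batches is asymptotically efficient when

$$\psi_K-\psi_0=\frac1K\sum_{k=1}^K D_k^0+o_P(K^{-1/2}). \tag{2}$$

From now on, sums over $k$ run from $1$ to $K$, and limits are taken as $K\to\infty$. For a vector $x$ we write $x^2=xx^\top$. The Euclidean norm of a vector or matrix is denoted by $|\cdot|$.

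## 3 Online one-step estimator

The estimator and its variance estimator are

$$\psi_K=\frac1K\sum_k\{\Psi(\hat Q_{k-1})+D_k\},\qquad \hat\Sigma^2(K)=\frac1K\sum_k(D_k-\bar D_K)^2,$$

where $\bar D_K=K^{-1}\sum_kD_k$.

**Theorem 1**

**Definitions:** *Let $b_k=E_{k-1}D_k$ and $M_k=D_k-b_k$, so that $\bar M(K)=\sum_kM_k$ is a martingale. Let*

$$W^2(K)=\frac1K\sum_kE_{k-1}M_k^2,\qquad \Sigma^2(K)=E\,W^2(K),$$

$$\bar R(K)=\frac1K\sum_kR(\hat Q_{k-1},\hat G_{k-1},Q_0,G_0),$$

*and let $\Sigma(K)$ be the positive semidefinite square root of $\Sigma^2(K)$. With $\bar b_K=K^{-1}\sum_kb_k$, let*

$$\Delta(K)=\frac1K\sum_kE|M_k-D_k^0|^2,\qquad B(K)=\frac1K\sum_k(b_k-\bar b_K)^2.$$

**Assumptions:**

- (A1) $\sup_kE|D_k|^4<\infty$;
- (A2) $\bar R(K)=o_P(K^{-1/2})$;
- (A3) $\liminf_K\lambda^\top\Sigma^2(K)\lambda>0$ *for every* $\lambda\ne0$;
- (A4) $W^2(K)-\Sigma^2(K)\to0$ *in probability.*

**Conclusion:** *We have*

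$$\psi_K-\psi_0=\frac{\bar M(K)}K+\bar R(K) \tag{3}$$

*and*

$$\Sigma(K)^{-1}\frac{\bar M(K)}{\sqrt K}\Rightarrow N(0,I). \tag{4}$$

*If $\Sigma^2(K)\to\Sigma^2$, then*

$$\frac{\bar M(K)}{\sqrt K}\Rightarrow N(0,\Sigma^2),\qquad \sqrt{Km}\,(\psi_K-\psi_0)\Rightarrow N(0,m\Sigma^2). \tag{5}$$

**Efficiency:** *If $\Delta(K)\to0$, then $\psi_K$ is asymptotically efficient and $m\Sigma^2(K)\to P_0D^*(Q_0,G_0)^2$.*

**Estimation of asymptotic variance:** *We have*

$$\hat\Sigma^2(K)=\Sigma^2(K)+B(K)+o_P(1). \tag{6}$$

*Hence $\hat\Sigma^2(K)-\Sigma^2(K)=o_P(1)$ if and only if $B(K)=o_P(1)$. In that case $\hat\Sigma^2(K)$ is consistent for $\Sigma^2$ whenever this limit exists.*

Van der Laan and Lendle assume that the $D_k$ are uniformly bounded, which implies (A1). Their alternative to (A3), convergence to a positive definite matrix, implies (A3). The other differences from their statement are the following corrections, which Section 4 shows to be unavoidable.

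1. The limit variance at rate $\sqrt{Km}$ is $m\Sigma^2$. It is printed as $\Sigma^2/m$.
2. They assume (A4), but call it equivalent to their display (5), which reads $\bar b_K-E\bar b_K=o_P(1)$ in our notation. That display cannot replace (A4).
3. Their list of assumptions omits consistency of the nuisance estimators, although the text after their theorem calls for it. Without it, efficiency and consistency of $\hat\Sigma^2(K)$ can both fail.

Our conditions on $\Delta(K)$ and $B(K)$ lose nothing, since both are necessary, by the Appendix and by (6). Both follow from the consistency condition that van der Laan and Lendle state in their Theorem 7, which here reads

$$e_k:=E_{k-1}|D_k-D_k^0|^2\to0\quad\text{in probability as }k\to\infty.$$

Indeed, $e_k\le 2E_{k-1}|D_k|^2+2E|D_1^0|^2$ is bounded in $L^2$ by (A1), so $Ee_k\to0$. Since $e_k=E_{k-1}|M_k-D_k^0|^2+|b_k|^2$, we get $\Delta(K)+E\operatorname{tr}B(K)\le K^{-1}\sum_kEe_k\to0$.

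### 3.1 Normal approximation for discrete martingales

**Lemma 1** *Let $X_1,\ldots,X_K$ be real and square integrable, with $X_k$ measurable for $\mathcal F_k$ and $E_{k-1}X_k=0$. Put $v_k=E_{k-1}X_k^2$, $S_k=X_1+\cdots+X_k$, $V_k=v_1+\cdots+v_k$ and $s=EV_K$. Then*

$$\big|Ee^{iS_K}-e^{-s/2}\big|\le E(s-V_K)^++\frac12\sum_kE|X_k|^3. \tag{7}$$

**Proof:** Let $S_0=V_0=0$, $r_k=(s-V_k)^+$ and $w_k=r_{k-1}-r_k$. For $k\ge1$, both $r_k$ and $w_k$ are $\mathcal F_{k-1}$-measurable, and $0\le w_k\le v_k$. Telescoping $e^{iS_k-r_k/2}$ gives

$$e^{iS_K-r_K/2}-e^{-s/2}=\sum_k e^{iS_{k-1}-r_k/2}\,\big(e^{iX_k}-e^{-w_k/2}\big). \tag{8}$$

By Taylor's formula, for real $x$ and $w\ge0$,

$$\Big|e^{ix}-1-ix+\frac{x^2}2\Big|\le\frac{|x|^3}6,\qquad \Big|e^{-w/2}-1+\frac w2\Big|\le\min\Big(\frac w2,\frac{w^2}8\Big)\le\frac{w^{3/2}}4.$$

Jensen's inequality gives $w_k^{3/2}\le v_k^{3/2}\le E_{k-1}|X_k|^3$, and therefore

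$$\big|E_{k-1}e^{iX_k}-e^{-w_k/2}\big|\le\tfrac12(v_k-w_k)+\tfrac12E_{k-1}|X_k|^3.$$

The first factor in each summand of (8) is $\mathcal F_{k-1}$-measurable and has modulus at most $1$. Also $E\sum_k(v_k-w_k)=s-(s-Er_K)=Er_K$. Taking expectations in (8) thus yields

$$\big|Ee^{iS_K-r_K/2}-e^{-s/2}\big|\le\tfrac12Er_K+\tfrac12\sum_kE|X_k|^3.$$

Since $|e^{iS_K}-e^{iS_K-r_K/2}|\le r_K/2$, this proves (7). □

### 3.2 Proof of Theorem 1

We use Slutsky's lemma and Lévy's continuity theorem. The latter says that random vectors converge in distribution to $Z$ if their characteristic functions converge pointwise to that of $Z$. We also use that square integrable martingale differences $Y_k$, whether vectors or matrices, satisfy

$$E\Big|\sum_kY_k\Big|^2=\sum_kE|Y_k|^2, \tag{9}$$

because each cross term vanishes on conditioning.

**Expansion.** The batch $\mathbf O_k$ is independent of $\mathcal F_{k-1}$, so $b_k=P_0D^*(\hat Q_{k-1},\hat G_{k-1})$. By (1),

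$$\Psi(\hat Q_{k-1})+D_k=\psi_0+M_k+R(\hat Q_{k-1},\hat G_{k-1},Q_0,G_0).$$

Averaging over $k$ gives (3).

**Normality.** The matrices $\Sigma^2(K)$ are bounded by (A1), and all their limit points are positive definite by (A3). Hence $\Sigma(K)^{-1}$ exists and is bounded for large $K$. Fix $t\in\mathbb R^d$ and apply Lemma 1 to

$$X_k=t^\top\Sigma(K)^{-1}M_k/\sqrt K.$$

Then $s=|t|^2$, and by (A4),

$$V_K-s=t^\top\Sigma(K)^{-1}\{W^2(K)-\Sigma^2(K)\}\Sigma(K)^{-1}t=o_P(1).$$

Since $0\le(s-V_K)^+\le|t|^2$, the first term on the right of (7) tends to zero by bounded convergence. The second is $O(K^{-1/2})$ by (A1). The continuity theorem gives (4). Then (5) follows from (3), (A2) and Slutsky's lemma.

**Efficiency.** Let $U_K=\bar M(K)/\sqrt K$ and $U_K^0=\sum_kD_k^0/\sqrt K$. Applying (9) to $M_k-D_k^0$ gives

$$E|U_K-U_K^0|^2=\Delta(K). \tag{10}$$

If $\Delta(K)\to0$, then (3), (A2) and (10) give (2). Moreover, $U_K$ has covariance $\Sigma^2(K)$, while $U_K^0$ has covariance $P_0D^*(Q_0,G_0)^2/m$ for every $K$. By (10) and the Cauchy–Schwarz inequality, the difference of these matrices tends to zero.

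**Variance estimation.** The martingale differences $D_k-b_k$ and $D_k^2-E_{k-1}D_k^2$ have bounded second moments by (A1). By (9), their averages are $O_P(K^{-1/2})$. Since $\bar b_K=O_P(1)$ and $E_{k-1}D_k^2=E_{k-1}M_k^2+b_k^2$, we obtain

$$\begin{aligned}\hat\Sigma^2(K)&=\frac1K\sum_kD_k^2-\bar D_K^2\\&=\frac1K\sum_kE_{k-1}D_k^2-\bar b_K^2+O_P(K^{-1/2})\\&=W^2(K)+B(K)+O_P(K^{-1/2}).\end{aligned}$$

Now (A4) gives (6). □

## 4 Example: Counterfactual mean without covariates

Let $O=(A,Y)$ with $A$ binary, and let the model be nonparametric. Take $\Psi(Q)=Q=E_P(Y\mid A=1)$ and $G=P(A=1)$, so that $D^*(Q,G)(O)=A(Y-Q)/G$. Under $P_0$, let $A$ and $Y$ be independent and uniform on $\{0,1\}$ and $\{-1,1\}$, respectively. Then $\psi_0=0$ and the efficiency bound is $2$.

Use $\hat G_k=1/2$ and $\hat Q_k=q_k\in[-1/2,1/2]$. Direct calculation gives

$$|D_k|\le3,\qquad \bar R(K)=0,\qquad b_k=-q_{k-1},\qquad E_{k-1}M_k^2=\frac{2+q_{k-1}^2}{m}.$$

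Thus uniform boundedness, (A2) and (A3) always hold. The following three choices correspond to the three corrections.

**Scaling.** Let $q_k=0$. Then $\Sigma^2=2/m$, and $\psi_K$ is the sample mean of the $2A_jY_j$. Its limit variance at rate $\sqrt{Km}$ is $2=m\Sigma^2$.

**The variance assumption.** Let $m=1$, $q_0=0$ and $q_k=(-1)^kA_1/2$ for $k\ge1$. Then $|\bar b_K|\le1/K$, so $\bar b_K-E\bar b_K\to0$. Given $A_1$, the $M_k$ with $k\ge2$ are independent, bounded and centered, with variance $2+A_1/4$. Hence $\bar M(K)/\sqrt K$ converges to an equal mixture of $N(0,2)$ and $N(0,9/4)$, which is not normal.

**Consistency.** Let $m=1$ and $q_k=(-1)^k/2$. Then $W^2(K)=\Sigma^2(K)=9/4$ and $b_k$ is nonrandom, so every printed assumption holds. Yet the limit variance $9/4$ exceeds the efficiency bound. Also $B(K)\to1/4$, so by (6) the variance estimator converges in probability to $5/2$ rather than $9/4$.

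## 5 Discussion

The proofs of (3)–(6) used independence of the batches only to express $b_k$ through (1). The same identity holds in the group sequential adaptive designs of van der Laan and Lendle (2014, Section 10). Our argument therefore also proves the expansion and normal limits of their Theorem 7, and (6) holds in that setting too.

The expansion for their online targeted minimum loss-based estimator also follows at once from (3). In the notation of their Section 5, the map $\tilde f_K^{-1}$ is affine with linear part $c_K^{-1}$, so their definition of $\epsilon_K^*$ reduces to $\epsilon_K^*=\tilde f_K^{-1}(\psi_K)$. Consequently

$$\epsilon_K^*-\epsilon_{0K}=c_K^{-1}(\psi_K-\psi_0)+\{\tilde f_K^{-1}(\psi_0)-\epsilon_{0K}\},$$

and substituting (3) gives the expansion in their Theorem 4.

## Appendix

### Necessity of the condition for efficiency

Assume (A1)–(A4) and (2). We show that $\Delta(K)\to0$. This fact is not used in the proof of Theorem 1.

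We use the following criterion (Billingsley, 1999, Theorem 3.6). If $Z_K$ and $Z$ are nonnegative and integrable, $Z_K\Rightarrow Z$ and $EZ_K\to EZ$, then the $Z_K$ are uniformly integrable.

The criterion applies to $|\Sigma(K)^{-1}U_K|^2$, which has mean $d$ for large $K$ and converges in distribution to $\chi^2_d$ by (4). It also applies to $|U_K^0|^2$, by the central limit theorem for i.i.d. vectors. Since $\Sigma(K)$ is bounded, the variables $|U_K-U_K^0|^2$ are uniformly integrable. They tend to zero in probability by (2), (3) and (A2), and hence also in mean. By (10), $\Delta(K)\to0$. □
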